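# Successor Representations Transfer to Every Goal without Disentangled Cumulants

Claude

*Autonomous unpublished manuscript*

## Abstract

A few reusable skills can serve a very large number of purposes. Grimm et al. (2019) formalised this for generalised policy improvement (GPI): when the features of the world can be controlled independently, a small set of feature control policies achieves exponentially many goals. We prove that such coverage needs no independence at all. In every Markov decision process with $N$ states and diameter $D$, provided that base policies may terminate, $\mathrm{poly}(D,\log N)$ *random* features and their control policies let GPI reach every state with probability one. Designed bases are smaller still. If actions have at most $\Delta\ge2$ outcomes, two policies and $\Delta+1$ cumulants suffice, whatever the size of the environment. If actions are deterministic, $O(\log N)$ three-valued features and $O(\log N)$ policies reach any goal in $O(D\log N)$ steps. These last two sizes are optimal up to constant factors. The results for stochastic environments use a very long discount horizon, and we prove that an exponential horizon is unavoidable in general.

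## 1 Introduction

People reuse simple skills even when the parts of a problem interfere with one another. Solving one face of a puzzle scrambles another, and a door opens only after its key has been found. An artificial agent that learns skills before it sees any task should be able to reuse them in such worlds too.

Successor features and GPI (Barreto et al., 2017) offer a mechanism for this. The agent evaluates a few policies on a few intrinsic rewards, called cumulants, and obtains new behaviour by reweighting the cumulants. Grimm et al. (2019) asked which cumulants and policies make a good basis. They showed that $k$ features with $m$ bins each give $km$ policies from which GPI achieves $(m+1)^k$ goals. Their features must be *optimally independently controllable*, meaning that optimal control of one feature leaves the others unchanged. They left open the case in which actions must be performed in a particular order.

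This raises the question of whether exponential coverage is special to disentangled worlds. Our main contribution is to show that it is available in every environment whose states can all reach one another. Actions may be noisy, may have no inverse, and may have arbitrary prerequisites. Each of the following bases achieves every goal.

| Environment | Cumulants | Policies | Horizon $1/(1-\gamma)$ |
|---|---|---|---|
| Arbitrary (Theorem 4.4) | $O(D\log^5(ND))$ random features, $O(D^2)$ bins each | one optimal policy per bin | $(ND)^{O(D)}$ |
| At most $\Delta\ge 2$ outcomes per action (Theorem 4.5) | $\Delta+1$, real-valued | $2$ | sufficiently long |
| Deterministic (Theorem 4.6) | $2\lceil\log_2N\rceil$ features, 3 bins each | $\lceil\log_2N\rceil+1$ | $O(D\log^2N)$ |

The first row uses the architecture of Grimm et al., with features drawn without looking at the dynamics. Thus an environment with $2^k$ states and diameter $\mathrm{poly}(k)$ always has a basis of size $\mathrm{poly}(k)$.

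Section 5 proves the corresponding limits. Polynomial dependence on $D$ is necessary. A single policy can require $N-1$ cumulants where two policies require three. In some stochastic environments, every small basis needs an exponential horizon.

**Related work.** The closest result is that of Grimm et al. (2019). Alver & Precup (2022) also obtain coverage from a small basis, assuming deterministic dynamics and independent features. Alegre et al. (2022; 2025) construct bases that are optimal for all rewards linear in given features, but do not bound the number of features needed to cover every goal. Touati & Ollivier (2021) and Touati et al. (2023) observe that a few features suffice on cycles and grids when there is a policy for every weight vector. The Boolean task algebra (Nangue Tasse et al., 2020) uses logarithmically many base tasks in deterministic environments, and two are enough (Terrés-Caballero & van Hoof, 2026). Its value functions, however, store a separate slice for each goal. We know of no earlier guarantee that a small successor feature matrix achieves all goals in a general environment.

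Our problem is also related to greedy routing in undirected graphs (Papadimitriou & Ratajczak, 2005; Kleinberg, 2007) and to low-dimensional embeddings of ancestry in trees (Gokhale et al., 2026). Greedy routing follows one low-dimensional family of potentials. Proposition 5.1(b) shows that the linear version of this approach fails already on a directed cycle. Our proofs borrow colour-coding (Alon et al., 1995), isolation by subsampling (Valiant & Vazirani, 1986), balanced tree labels (Thorup & Zwick, 2001) and the counting of sign patterns (Alon et al., 1985).

## 2 Background

**Basic formalism.** An environment has a state set $\mathcal S$ of size $N\ge2$, finitely many actions at each state, transition probabilities $P$ and a discount $\gamma\in(0,1)$. We write
$$H=\frac1{1-\gamma},\qquad b=\lceil\log_2N\rceil,\qquad P_af(s)=\sum_{s'}P(s'|s,a)f(s').$$
Let $\tau_g$ be the first time at which state $g$ is visited. We assume that the diameter
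$$D=\max_{s,g}\min_\pi\mathbb E^\pi_s[\tau_g]$$
is finite (Jaksch et al., 2010). For each $g$, the minimum is attained by a deterministic stationary policy. We fix an arbitrary *home* state $\rho$.

**Waiting.** Every state has an action, *wait*, that leaves it unchanged. For our positive results this action may be fictitious. A deterministic base policy that waits at $s$ has simply terminated, as an option does (Barreto et al., 2019), and it is credited with the cumulants of $s$ from then on. Adding this action does not change $D$. By Lemma 4.1, the GPI policies we construct never use it before reaching their goal, so they can be executed in the original environment.

**Successor features.** A *basis* consists of $d$ cumulants $\phi:\mathcal S\to\mathbb R^d$ and $n$ stationary policies $\pi_1,\dots,\pi_n$. As in Grimm et al., cumulants depend only on the state, so a reward cannot simply name the action to be taken. For each state and action, the agent stores the $d\times n$ matrix of successor features
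$$\psi^{\pi_i}(s,a)=\mathbb E^{\pi_i}\Big[\sum_{t\ge0}\gamma^t\phi(s_t)\,\Big|\,s_0=s,\ a_0=a\Big].$$
A weight vector $w$ defines the reward $r_w=\phi^\top w$ and the normalised values
$$U_w^\pi(s)=(1-\gamma)\,\mathbb E_s^\pi\sum_{t\ge0}\gamma^tr_w(s_t).$$

**GPI.** A *GPI policy* for $w$ is any deterministic stationary policy that maximises $\max_i\psi^{\pi_i}(s,a)^\top w$ over $a$ at every state. Since $\psi^{\pi}(s,a)^\top w=r_w(s)+\gamma H\,P_aU^\pi_w(s)$, this is the same as maximising
$$q_w(s,a)=\max_iP_aU_w^{\pi_i}(s).$$
Put $U_w=\max_iU_w^{\pi_i}$ and $F_w(s)=\max_aq_w(s,a)$. Then
$$q_w(s,\text{wait})=U_w(s),\qquad q_w(s,a)\le P_aU_w(s).\tag{1}$$
We drop the subscript $w$ when it is clear.

**Achievability.** We say that $w$ *achieves* $g$ if every GPI policy for $w$ reaches $g$ with probability one from every state. In a finite environment this is the notion of Grimm et al., required for every way of breaking ties. A basis is *complete* if every state is achieved by some $w$. A complete basis can therefore reach every nonempty goal region.

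## 3 Endogenous RL with Random Features

We now specify the basis used in the main theorem. It follows the three stages of Grimm et al. and uses the parameters
$$L=\lceil4D\rceil,\quad\delta=\frac1{4LN},\quad J=\Big\lceil\log_2\frac{8b}\delta\Big\rceil,\quad\alpha=\frac1{32bJ},\quad R=\Big\lceil\frac{\ln(2L)}\alpha\Big\rceil.$$
Any upper bound on the diameter may be used in place of $D$.

**Representation.** Fix any injective labelling $\beta:\mathcal S\to\{0,1\}^b$. A *block* consists of the following independent random objects.

- A colouring $h$. We set $h(\rho)=0$, and every other state receives an independent uniform colour in $\{1,\dots,L^2\}$.
- Sets $A_{t,u}\subseteq\mathcal S$ for $1\le t\le L$ and $1\le u\le R$. To draw one, choose $j$ uniformly in $\{1,\dots,J\}$ and include each state independently with probability $2^{-j}$.

The features of the block are $h$ itself and, for each of its sets $A$ and each $1\le\ell\le b$,
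$$f_{A,\ell}(s)=\begin{cases}(h(s),\beta_\ell(s))&s\in A,\\ \bot&s\notin A.\end{cases}$$
We take $\lceil16\ln N\rceil$ independent blocks. This gives $k$ features with at most $m$ values, or bins, each, where
$$k=\lceil16\ln N\rceil(1+LRb)=O(D\log^5(ND)),\qquad m=2L^2+3=O(D^2).$$
The cumulants are the indicators of the bins.

**Intrinsic RL.** For each nonempty $C\subseteq\mathcal S$, fix in advance a deterministic optimal policy $\pi_C$ for the reward $\mathbf 1_C$ that waits inside $C$. This is possible because waiting is optimal there. The base policies are the $\pi_C$ for which $C$ is a nonempty bin.

**Transfer phase.** Given a goal, the agent runs GPI with a weight vector $w$. The vector we construct rewards a short sequence of intermediate states, each more than the last.

## 4 Theoretical Results

**A criterion for achievability.** Grimm et al. use independent controllability to stop GPI from undoing earlier progress. We use a weaker property: at every state other than the goal, something must look better than staying there.

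**Lemma 4.1.**

1. *The vector $w$ achieves $g$ if and only if $F(s)>U(s)$ for all $s\ne g$. In that case, at every $s\neq g$, every GPI policy $\pi$ has $\pi(s)\ne\text{wait}$ and $P_{\pi(s)}U(s)>U(s)$.*
2. *If $\varepsilon>0$ and $F(s)\ge r(s)+\varepsilon$ for all $s\ne g$, then $w$ achieves $g$ in expected time at most $H(\max r-\min r)/\varepsilon$.*

*Proof.* By (1), $F\ge U$. If equality holds at some $s\ne g$, then some GPI policy waits there forever.

Otherwise let $\kappa=\min_{s\ne g}(F(s)-U(s))>0$. By (1), a GPI policy does not wait at $s\ne g$, and
$$P_{\pi(s)}U(s)\ge F(s)\ge U(s)+\kappa.$$
Since $U$ takes values in $[\min r,\max r]$, summing these expected increments gives $\kappa\,\mathbb E[\min(\tau_g,t)]\le\max r-\min r$ for every $t$. This proves part 1.

For part 2, the Bellman equation of each base policy gives $U(s)\le(1-\gamma)r(s)+\gamma F(s)$. Hence $\kappa\ge\varepsilon/H$. ∎

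**Isolating one outcome of an action.** A few cumulants can express a reward that is positive at only one state, but that reward will be negative at many others. A noisy action may lead to those other states. We use the random sets to limit this interference.

Fix a block and condition on its colouring. For a nonempty colour class $C=h^{-1}(c)$, define the probability distribution
$$\mu_{s,a,c}(x)=(1-\gamma)\sum_{t\ge0}\gamma^t\Pr[s_t=x],$$
where $s_0\sim P(\cdot|s,a)$ and the agent follows $\pi_C$. This distribution does not depend on the sets $A_{t,u}$. It satisfies
$$q(s,a)\ge\sum_x\mu_{s,a,c}(x)r(x),\qquad\mu_{s,a,c}(y)\ge P(y|s,a)\ \ (y\in C),\qquad\mu_{s,a,c}(C)\ge1-\frac DH.\tag{2}$$
The first inequality holds because $\pi_C$ is a base policy, and the second because it waits in $C$. For the third, compare $\pi_C$ with going to a fixed $y\in C$ and waiting. That policy has normalised value at least $\mathbb E[\gamma^{\tau_y}]\ge1-D/H$ for the reward $\mathbf 1_C$.

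Write $p=P(\cdot|s,a)$. We say that a set $A$ *isolates $y$ from $(s,a)$* if
$$y\in A,\qquad p(y)\ge\delta,\qquad(p+\mu_{s,a,h(y)})(A\setminus\{y\})\le\frac{p(y)}{2b}.\tag{3}$$

**Lemma 4.2.** *A set isolates at most one state from $(s,a)$. Given $h$, each set $A_{t,u}$ isolates any given $y$ with $p(y)\ge\delta$ with probability at least $\alpha p(y)$.*

*Proof.* If distinct states $y,y'$ were both isolated, then $p(y')\le p(y)/2$ and $p(y)\le p(y')/2$. This is impossible, as both are positive.

With probability $1/J$, the set $A=A_{t,u}$ is drawn with $j=\lceil\log_2(8b/p(y))\rceil$. For this $j$,
$$\frac{p(y)}{16b}<2^{-j}\le\frac{p(y)}{8b}.$$
Then $y\in A$ with probability $2^{-j}$. The quantity $(p+\mu_{s,a,h(y)})(A\setminus\{y\})$ is independent of this event and has mean at most $2\cdot2^{-j}\le p(y)/(4b)$. By Markov's inequality it is at most $p(y)/(2b)$ with probability at least $1/2$. The product of the three probabilities is at least $\alpha p(y)$. ∎

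Intuitively, a random set contains a sample from every transition distribution at once. We can therefore use the sets to simulate a whole trajectory.

A *ladder* to $g$ in a block is a sequence $\rho=y_0,\dots,y_T=g$ with $T\le L$ such that:

- the states have pairwise distinct colours;
- for each $t\ge1$, there are an action $a_t$ and a set $A_t$ of the block such that $A_t$ isolates $y_t$ from $(y_{t-1},a_t)$.

**Lemma 4.3.** *For every $g$, a block contains a ladder to $g$ with probability at least $1/8$.*

*Proof.* The case $g=\rho$ is trivial. Otherwise let $\sigma$ be a deterministic stationary policy that minimises the expected time to $g$. Let $\Gamma$ be the set of its trajectories from $\rho$, stopped at $g$, that have at most $L$ transitions, each of probability at least $\delta$. By Markov's inequality and a union bound,
$$\Pr\nolimits_\sigma(\Gamma)\ge1-D/L-LN\delta\ge1/2.$$

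Condition on $h$, and define a walk from $\rho$, stopped at $g$, using auxiliary coins. Suppose that before step $t\le L$ the walk is at $x$, and put $p=P(\cdot|x,\sigma(x))$. Examine $A_{t,1},\dots,A_{t,R}$ in order. If a set isolates $y$ from $(x,\sigma(x))$, accept $y$ with probability
$$\frac{\alpha p(y)}{\Pr[\text{the set isolates }y\mid h]},$$
which is at most one by Lemma 4.2. Move to the first accepted state, or stop if there is none.

Each set yields a given $y$ with $p(y)\ge\delta$ with probability exactly $\alpha p(y)$. It yields nothing with probability at least $1-\alpha$. Step $t$ uses fresh sets, so, given the past, the walk moves to such a $y$ with probability at least
$$\sum_{u=0}^{R-1}(1-\alpha)^u\alpha p(y)\ge\Big(1-\frac1{2L}\Big)p(y).$$
Thus, for every $h$, the walk equals a given $\xi\in\Gamma$ with probability at least $\frac12\Pr_\sigma(\xi)$.

The distinct states of a fixed $\xi$ receive distinct colours with probability at least $1-\binom L2/L^2\ge1/2$. Summing over $\xi$, with probability at least $1/8$ the walk lies in $\Gamma$ and its distinct states have distinct colours. Erasing its loops leaves a ladder. ∎

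**Guarantees for random features.**

**Theorem 4.4.** *Consider any environment with $N$ states and diameter $D$. Put $K=16LN$ and suppose that $H\ge4DbK^L$. With probability at least $1-1/N$, the basis of Section 3 is complete.*

*If the environment is deterministic, then $H\ge4Db(L+1)$ suffices, and every goal is reached in $O(HD\log N)$ steps.*

*Proof.* By Lemma 4.3, the probability that some state has no ladder in any block is at most $N(7/8)^{16\ln N}\le1/N$. It remains to turn a ladder $y_0,\dots,y_T=g$ into a weight vector.

For $1\le t\le T$ define
$$e_t(s)=\mathbf 1\{s\in A_t,\ h(s)=h(y_t)\}\Big(1-\sum_{\ell=1}^b\mathbf 1\{\beta_\ell(s)\ne\beta_\ell(y_t)\}\Big).$$
This is a linear combination of bin indicators of the features $f_{A_t,\ell}$. It equals $1$ at $y_t$, lies in $[-b,0]$ at the other states of $A_t$ with the same colour, and vanishes elsewhere. Choose $w$ so that
$$r=\mathbf 1\{h=0\}+\sum_{t=1}^TK^te_t.$$
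The terms are supported on different colour classes. Hence $r(y_t)=K^t$ for $0\le t\le T$, and $r\le0$ off the ladder. Also $|r|\le bK^L$. By (2), the states outside colour class $c$ therefore contribute at least $-bK^LD/H\ge-1/4$ to $\sum_x\mu_{s,a,c}(x)r(x)$.

If $s$ is off the ladder, apply (2) with $c=0$ and any action:
$$F(s)\ge\Big(1-\frac DH\Big)-\frac14\ge\frac12\ge r(s)+\frac12.$$
If $s=y_{t-1}$ with $1\le t\le T$, take $a=a_t$, $c=h(y_t)$ and $p=P(\cdot|s,a_t)$. Using (2), (3) and $K\delta=4$,
$$F(s)\ge K^t\Big(p(y_t)-b\cdot\frac{p(y_t)}{2b}\Big)-\frac14\ge2K^{t-1}-\frac14\ge r(s)+\frac12.$$
Lemma 4.1 now shows that $w$ achieves $g$.

In the deterministic case, replace $K^t$ by $t+1$, so that $|r|\le b(L+1)$. The estimate off the ladder is unchanged. On the ladder, $\mu_{y_{t-1},a_t,h(y_t)}$ is the point mass at $y_t$, so $F(y_{t-1})\ge r(y_{t-1})+1$. Lemma 4.1 gives both achievability and the time bound. ∎

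**Guarantees for bounded branching.** With real-valued cumulants adapted to the environment, the size of the basis need not depend on $N$ or $D$.

**Theorem 4.5.** *Suppose that each state-action pair has at most $\Delta$ possible outcomes, where $\Delta\ge2$. There are two policies and $\Delta+1$ cumulants that form a complete basis for all $\gamma$ sufficiently close to one.*

*Proof.* All weights will lie on the sphere $\Sigma=\{(1,z):z\in\mathbb R^\Delta,\ \|z\|_2=1\}$. We grow a set $X\subseteq\mathcal S$, assigning to each $x\in X$ a vector $\phi(x)\in\mathbb R^{\Delta+1}$ and a weight $w^x\in\Sigma$. Write $r_g=\phi^\top w^g$. We maintain the following invariant.

> For all distinct $x,g\in X$, either $r_g(x)<1$, or some action $a$ at $x$ has all its outcomes in $X$ and satisfies $P_ar_g(x)>r_g(x)$.

Start with $X=\{\rho\}$, $\phi(\rho)=(1,0,\dots,0)$ and any $w^\rho\in\Sigma$. While $X\ne\mathcal S$, choose $s\in X$ and an action $a$ at $s$ whose set $Y$ of outcomes outside $X$ is nonempty. Such a pair exists because $D$ is finite. We add $Y$ to $X$ as follows.

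The inequalities witnessing the invariant for the goal $s$ are strict, so they hold for all weights near $w^s$. Within that neighbourhood, choose a small closed spherical cap of $\Sigma$ that contains none of the existing weights. Its boundary contains $\Delta$ linearly independent vectors. Use $|Y|$ of them as the weights $w^y$, $y\in Y$.

Choose a vector $u$ such that $u^\top w=0$ on the boundary of the cap and $u^\top w>0$ on $\Sigma$ outside the cap. By linear independence, choose vectors $v_y$ with $v_y^\top w^{y'}=\mathbf 1\{y=y'\}$ for $y,y'\in Y$. Set
$$\phi(y)=Cv_y-\Lambda u,$$
where first $C$ and then $\Lambda$ are taken sufficiently large. We check the invariant.

- Consider a new goal $y\in Y$. Old states other than $s$ satisfy the invariant by the choice of the cap. The other new states have reward $0$. Finally, $P_ar_y(s)-r_y(s)$ equals $C\,P(y|s,a)$ plus a term independent of $C$ and $\Lambda$, so it is positive for large $C$.
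- Consider an old goal $g$. Nothing changes at old states. Since $u^\top w^g>0$, every new state has reward below $1$ for large $\Lambda$.

When $X=\mathcal S$, let $\pi_1$ always wait, and let $\pi_2$ go to $\rho$ in minimum expected time and then wait. The first policy gives $F(x)\ge P_ar_g(x)$ for every $a$. The second gives $F(x)\ge U^{\pi_2}(x)$, which tends to $r_g(\rho)=1$ as $\gamma\to1$. By the invariant, for $\gamma$ close to one we have $F(x)>r_g(x)$ for all distinct $x,g$. Lemma 4.1 completes the proof. ∎

**Fast transfer in deterministic environments.** The previous construction may need very high numerical precision. In deterministic environments we obtain indicator cumulants, small integer weights, a short horizon and short paths all at once.

**Theorem 4.6.** *Let the environment be deterministic, and put $k=2b$. There are features $f_1,\dots,f_k:\mathcal S\to\{0,1,\bot\}$ and $b+1$ deterministic policies with the following property. For a goal $g$, give the cumulant $\mathbf 1\{f_i=j\}$ the weight*
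$$w^g_{ij}=\begin{cases}0&j=\bot,\\1&j=f_i(g)\ne\bot,\\-2k&\text{otherwise.}\end{cases}$$
*If $H\ge6k^2D$, then every GPI policy for $w^g$ reaches $g$ from every state within $6kD$ steps. From $\rho$ it follows a shortest path.*

*Proof.* **The policies.** Take a tree of shortest paths from $\rho$. Give $\rho$ level $0$ and delete it. In round $\ell=1,2,\dots$, choose a centroid of each remaining component, give it level $\ell$ and delete it. A centroid is a vertex whose removal leaves pieces of at most half the size, so all levels are at most $b$.

For $x\ne\rho$, consider the component in which $x$ was chosen. Let the *segment* $I(x)$ be the tree path from that component's top vertex down to $x$, including both ends. Let $\mathrm{pre}(x)$ be the tree parent of the top vertex. Its level is lower than that of $x$. Segments of the same level are disjoint.

Policy $\pi_0$ takes a shortest path to $\rho$ and waits. For $1\le\ell\le b$, policy $\pi_\ell$ walks down each segment $I(x)$ with $x$ of level $\ell$. It waits at the ends of these segments and at all other states.

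Iterating $\mathrm{pre}$ from $g$ gives a *chain* $\rho=y_0,y_1,\dots,y_T=g$ with $T\le b$. The state $\rho$ followed by $I(y_1),\dots,I(y_T)$ is exactly the tree path to $g$. We call this path the *route*.

**The features.** The map $\mathrm{pre}$ defines a second tree rooted at $\rho$. Let $\nu(x)$ be the size of the subtree of $x$ in it. By Kraft's inequality, the children $y$ of $x$ can be given prefix-free binary words of lengths $\lceil\log_2(\nu(x)/\nu(y))\rceil\ge1$.

Let $z(x)$ be the concatenation of the words from $\rho$ to $x$. Its length is at most $\log_2N+b\le k$. Moreover, $z(x)$ is a prefix of $z(g)$ exactly when $x$ is on the chain of $g$. Let $f_i(x)$ be the $i$th symbol of $z(x)$, or $\bot$ if there is none.

Under $w^g$, a chain state $y_t$ has reward $|z(y_t)|$, and any other state incurs at least one penalty of $2k$. Thus the rewards are integers satisfying
$$0=r(y_0)<r(y_1)<\dots<r(y_T)\le k,\qquad-2k^2\le r\le-k-1\ \text{ off the chain}.$$

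**The values.** Every base policy comes to rest within $D$ steps. Its normalised value therefore differs from the reward of its resting state by at most
$$\eta=\tfrac52k^2D/H<\tfrac12.$$
A base policy can come to rest at $y_t$ with $t\ge1$ only if it starts in $I(y_t)$. Two facts follow.

- On $I(y_t)$, $U$ is the value of walking to $y_t$ and waiting, and $|U-r(y_t)|\le\eta$.
- At $\rho$ and off the route, $U=U^{\pi_0}$ and $|U|\le\eta$.

If $s,s'$ are consecutive states in one segment of the route, then $U(s)=(1-\gamma)r(s)+\gamma U(s')<U(s')$, because $r(s)<0<U(s')$. Passing from $\rho$ to the first segment, or from one segment to the next, also increases $U$, because $2\eta<1$. So $U$ increases strictly along the route. Every route state after $\rho$ also has a higher value than every state off the route.

**The trajectory.** With deterministic transitions, GPI moves to a successor with the largest value of $U$. The route is a shortest path, so no action skips ahead along it. Once GPI is on the route, it therefore follows it to $g$ in at most $D$ steps.

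If $s$ is off the route and $\pi_0$ moves from $s$ to $s'$, then
$$U(s')-U(s)\ge U^{\pi_0}(s')-U^{\pi_0}(s)=\frac{U^{\pi_0}(s')-r(s)}H\ge\frac kH.$$
GPI gains at least this much per step. It thus joins the route within $2\eta H/k+1=5kD+1$ steps. The total is at most $5kD+1+D\le6kD$. ∎

For example, Rubik's cube has fewer than $2^{66}$ configurations. Hence 132 three-valued features and 67 policies allow GPI to take any configuration to any other.

## 5 Hard Environments

We now show that the dependences in Section 4 are needed. Unless stated otherwise, the bounds allow real-valued cumulants, randomised base policies and any discount.

**The size of the basis.**

**Proposition 5.1.**

*(a) Suppose that the two actions are to wait and to jump to a uniformly random state, so that $D=\Delta=N$. Every complete basis has $nd\ge N-1$.*

*(b) On a directed $N$-cycle with waiting, every complete basis with one policy has $d\ge N-1$.*

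*(c) On a star with $N-1$ leaves, every complete basis consisting of the bin indicators of $k$ features with $m$ bins and of $n$ deterministic policies has $m^k2^n\ge N-1$.*

*Proof.* Let $w^g$ achieve $g$, and write $U^i_g=U^{\pi_i}_{w^g}$.

(a) Let $\bar U_g^i$ be the average of $U^i_g$ over all states, and let $i(g)$ maximise it. Some set $G\subsetneq\mathcal S$ of at least $(N-1)/n$ goals shares the same index $i$. For $g\in G$ put $X_{gs}=U^i_g(s)-\bar U_g^i$.

This matrix is linear in $w^g$, so its rank is at most $d$. Its rows sum to zero, and Lemma 4.1 gives $X_{gs}<0$ for $s\ne g$. Since $G\ne\mathcal S$, the $G\times G$ submatrix is strictly diagonally dominant and hence invertible. So $d\ge|G|$.

(b) Apply the same argument to $X_{gs}=U_g^1(s)-U_g^1(s+1)$ and any $N-1$ goals.

(c) A leaf can only wait or return to the centre. Two leaves with the same features and the same action under every base policy have equal values for every $w$. At the centre, ties can then be broken against either leaf, so neither is achieved. ∎

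Part (a) shows that Theorem 4.4 must depend polynomially on $D$. It also shows that the $2(\Delta+1)$ matrix entries of Theorem 4.5 are asymptotically within a factor of two of the minimum. Part (b) shows that the second policy in that theorem is essential. Part (c) shows that the total size $k+n$ in Theorem 4.6 is optimal up to a constant.

**The length of the horizon.** No analogue of Theorem 4.6 holds for general stochastic environments.

**Theorem 5.2.** *For all integers $L,B\ge1$ there is an environment with $D\le8L+5$ and $N\le5(1000B^3)^L$ in which every complete basis with $n,d\le B$ requires*
$$H\ge\frac{(6/5)^L}{4(B+1)}.$$

Taking $B=\lceil1.05^L\rceil$ gives $D=O(L)$ and $\log N=O(L^2)$, while either the basis or the horizon must be exponential in $L$.

*Proof.* Put $M=1000B^3$, and let $Z\in\{0,1\}^{M\times M}$ be the matrix of Lemma A.1.

**The environment.** Consider words over $\{1,\dots,M\}$. The states are:

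- the home state $\rho$;
- the $M^L$ words of length $L$, called leaves;
- states $(u,v)$ and $(u,v,c)$, where $|u|<L$, $1\le v\le M$ and $c\in\{0,1\}$.

There are at most $5M^L$ states.

An *entry* to a word $u$ is one of the following transitions. If $u$ is a leaf, the entry moves to it. Otherwise, the *blind* entry moves to $(u,v)$ with $v$ uniform. There is also an *aimed* entry for each $v$, which moves to $(u,v)$ or to $\rho$ with probability $1/2$ each.

Every state can wait, and every state other than $\rho$ can reset to $\rho$. The remaining actions are as follows.

- At $\rho$, the agent selects an entry to the empty word. With probability $1/2$ it is performed. Otherwise the agent lands on a uniformly random leaf.
- At $(u,v)$, the agent selects a bit $c$ and moves to $(u,v,c)$.
- At $(u,v,c)$, the agent may perform any entry to any word $uj$ with $Z_{vj}=c$.

From $\rho$, any target can be attempted using correct bits and blind entries, with the last entry aimed if the target is not a leaf. An attempt succeeds with probability at least $1/4$. It takes at most $2L+1$ steps, including the return home after a failure. Hence $D\le1+4(2L+1)$.

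**Excursions rarely succeed.** For each leaf $g$, fix $w^g$ achieving it and a GPI policy that never selects bit $1$ when bit $0$ ties with it. An *excursion* runs this policy from $\rho$ until it returns to $\rho$ or reaches a leaf. By Lemma 4.1 the policy does not wait, so an excursion lasts at most $2L+1$ steps. Let $p_g$ be the probability that it ends at $g$.

Define
$$\chi_w(u,v)=\mathbf 1\{q_w((u,v),1)>q_w((u,v),0)\},\qquad\theta(u,j)=\max_w\frac{|\{v:\chi_w(u,v)=Z_{vj}\}|}M.$$
Fix $u$ and choose a maximiser $w_j$ for each $j$. The matrix $(\chi_{w_j}(u,v))_{v,j}$ has the form in Lemma A.1, after repeating policies and padding vectors with zeros if necessary. So the average of $\theta(u,j)$ over $j$ is at most $2/3$.

Write $g=j_1\cdots j_L$ and $u_t=j_1\cdots j_{t-1}$. Unless it lands on $g$ at once, a successful excursion must, for every $t$, arrive at some $(u_t,v)$ and select the bit $Z_{vj_t}$. Given the past, this has probability at most $1/2$ for an aimed entry and at most $\theta(u_t,j_t)$ for a blind one. Therefore
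$$p_g\le\frac1{2M^L}+\frac12\prod_{t=1}^L\frac{1+\theta(u_t,j_t)}2.$$
Averaging over $j_L$, then over $j_{L-1}$, and so on, gives
$$M^{-L}\sum_gp_g\le(5/6)^L.\tag{4}$$

**Rare success forces a concentrated reward.** Fix $g$ and put $\tilde r_g=r_{w^g}-U_{w^g}(\rho)$. Subtracting this constant shifts all normalised values equally. In the rest of this step values refer to $\tilde r_g$, so $U(\rho)=0$.

At a leaf $x$, a policy can only wait or reset. Thus
$$U^{\pi_i}(x)=\kappa\,\tilde r_g(x)+(1-\kappa)U^{\pi_i}(\rho)\quad\text{for some }\kappa=\kappa_{i,x}\in[1/H,1].\tag{5}$$
For a leaf $x\ne g$, Lemma 4.1 gives $U(x)<U(\rho)=0$. Applying (5) to an index with $U^{\pi_i}(\rho)=0$ shows that $\tilde r_g(x)<0$. Applying (5) to all indices then gives $U(x)\le\tilde r_g(x)/H$. It also gives $U(g)\le\max\{\tilde r_g(g),0\}$.

By Lemma 4.1, the expected value of $U$ at the end of an excursion is positive. Each leaf ends the excursion with probability at least $1/(2M^L)$. Summing over leaves,
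$$0<p_g\max\{\tilde r_g(g),0\}-\frac1{2M^LH}\sum_{x\ne g}|\tilde r_g(x)|.$$
So $\tilde r_g(g)>0$. Since $2M^LHp_g\ge1$, we obtain
$$\sum_x|\tilde r_g(x)|\le4M^LHp_g\,\tilde r_g(g).\tag{6}$$

**Concentrated rewards have high rank.** We use the trace argument of Fan & Hoffman (1954). The matrix $(\tilde r_g(x))$, indexed by pairs of leaves, has rank at most $d+1$. Scale each row by a positive number so that its absolute values sum to one. All eigenvalues then have modulus at most one, so the rank is at least the trace. By (6), Jensen's inequality and (4),
$$B+1\ge\sum_g\frac1{4M^LHp_g}\ge\frac{(6/5)^L}{4H}.\qquad∎$$

## 6 Conclusions

Exponential goal coverage by GPI does not depend on disentanglement or on actions commuting. Random features provide it in every environment whose diameter is polylogarithmic in its size. Bounded branching permits a basis of constant size, and determinism permits a logarithmic basis with short paths.

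These are results about what exact successor features can express. Our weights are constructed directly, and we do not claim that regression on the goal reward finds them. The bases of Theorems 4.5 and 4.6 are built from knowledge of the dynamics. In stochastic environments goals may be reached only after exponentially long times, and (4) shows that this cannot always be avoided. The results are therefore consistent with the empirical advantage of disentangled features reported by Grimm et al. They suggest that this advantage comes from easier weight inference and shorter horizons. The best exponent of $D$ in Theorem 4.4 remains open.

## A Appendix

### A.1 A matrix that small bases cannot approximate

We use Warren's theorem (1968) in the form given by Goldberg & Jerrum (1995). If $Q\ge V$, then $Q$ polynomials of degree at most $t$ in $V$ real variables realise at most $(8etQ/V)^V$ sign patterns in $\{-,0,+\}^Q$.

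**Lemma A.1.** *Let $M=1000B^3$. There is a matrix $Z\in\{0,1\}^{M\times M}$ that agrees in at most $2M^2/3$ entries with every matrix of the form*
$$X_{vj}=\mathbf 1\Big\{\max_{i\le B}\xi_{v,1,i}^\top w_j>\max_{i\le B}\xi_{v,0,i}^\top w_j\Big\},\qquad\xi_{v,c,i},\,w_j\in\mathbb R^B.$$

*Proof.* The matrix $X$ is determined by the signs of the $Q=M^2B^2$ quadratic polynomials $(\xi_{v,1,i}-\xi_{v,0,i'})^\top w_j$. These have $V=MB(2B+1)$ variables, and $2MB^2\le V\le3MB^2\le Q$. Since $\ln(8eM)\le10B$, the number of possible matrices $X$ is at most
$$(8eM)^{3MB^2}\le e^{30MB^3}=e^{0.03M^2}.$$
By Hoeffding's inequality, a uniformly random $Z$ agrees with a fixed $X$ in more than $2M^2/3$ entries with probability at most $e^{-M^2/18}$. As $0.03<1/18$, a union bound shows that a suitable $Z$ exists. ∎
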